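# The Strength of the Directed Formulation of the Steiner Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steiner connectivity problem asks for a cheapest subfamily of given paths that connects a set of terminals. Its directed formulation, due to Borndörfer, Neumann, and Pfetsch, implies all Steiner partition inequalities and some others, and its LP value depends on the root. We describe the projection of this formulation completely, in terms of fractional covers of the path intersection graph. One additional equation makes the formulation independent of the root, so that it dominates the formulations for all roots at once. For nonnegative costs, a change of the root alters the LP value by a factor of at most 4/3, and the equation raises it by a factor of at most 2. Both constants are best possible. Finally, even with the equation, the LP value is at most 4 times that of the undirected cut formulation, and at most 3 times for unit costs. Neither of these two constants can be lowered below 2, even if all Steiner partition inequalities are added to the cut formulation.

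## 1 Introduction

An instance of the *Steiner connectivity problem* (SCP) consists of an undirected graph $G=(V,E)$, *terminals* $T\subseteq V$, and a family $\mathcal P$ of simple paths with costs $c\in\mathbb R_+^{\mathcal P}$. A subfamily is feasible if its union connects all terminals, and a feasible subfamily of minimum cost is sought. The problem arises in line planning. If every path is a single edge, it is the Steiner tree problem (STP).

Borndörfer, Neumann, and Pfetsch [1] compare an undirected cut formulation of the SCP with a directed formulation on the intersection graph of the paths. They prove that the latter, with flow balance constraints, implies all Steiner partition inequalities. They also give two examples. The first shows that the projection of the directed formulation has further inequalities, which they call *generalized Steiner partition inequalities* [1, Example 4.10]. The second shows that its LP value depends on the root [1, Remark 3.9].

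The usual directed formulation of the STP is easier to place. Its LP value is independent of the root, see Goemans and Myung [4], and it is at most twice the undirected value, because every edge can be bought in both directions. Király and Lau [6] prove an analogous factor of 2 for orientations of hypergraphs. These arguments do not cover the formulation of [1]. In an oriented hypergraph, flow may switch freely between hyperedges at any node, including a terminal. In [1], capacity has to be reserved for each ordered pair of paths. The familiar bound for the STP can indeed be used up by this effect alone: we give instances in which the directed formulation almost doubles the bound from all Steiner partition inequalities.

This raises the question of how strong the formulation is, and how much of its strength is due to the root. We obtain the following answers, for arbitrary nonnegative costs.

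- The projection is described by *Steiner cover inequalities*. These come from weighted families of path sets that cover every intersecting pair of paths, and also the set of all paths through the root. Fixing the outflow of the root to 1 removes exactly this last requirement. The resulting relaxation is independent of the root (Theorem 3.4).
- The LP values for two roots differ by a factor of at most $4/3$. This factor is attained with four terminals, while the root is irrelevant for at most three. Fixing the outflow gains a factor of at most 2, which is best possible even against all roots used together (Section 4).
- With or without the additional equation, the LP value is at most 4 times that of the cut formulation, and at most 3 times for unit costs (Theorem 5.5). These bounds do not depend on the number of terminals or on the lengths of the paths. We do not know whether they are tight; our lower bound is 2.

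Section 2 introduces the relaxations, and Section 3 computes their projections. The influence of the root is determined in Section 4. The comparison with the cut formulation follows in Section 5.

## 2 Linear Programming Relaxations

This section recalls the two formulations of [1] and adds one equation to the second. We assume that $G$ is connected, that every edge lies on a path of $\mathcal P$, and that $|T|,|\mathcal P|\ge2$. We write $x(S)=\sum_{i\in S}x_i$, and $\mathbf 1[\cdot]$ is 1 if the condition in brackets holds and 0 otherwise.

Let $\mathcal P_v$ be the set of paths containing the node $v$. The *intersection graph* $L=(\mathcal P,F)$ has an edge $pq$ for any two distinct paths with a common node. It is connected, and each $\mathcal P_v$ is a clique. To avoid confusion, paths in $L$ are called *routes*. Finally, let
$$\mathcal W:=\{W\subseteq\mathcal P \mid \mathcal P_t\subseteq W\text{ for some }t\in T\}.$$

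### 2.1 Undirected Formulations

For $U\subseteq V$, let $\mathcal P_{\delta(U)}$ be the set of paths that meet both $U$ and $V\setminus U$. The *cut relaxation* is
$$Q_{\rm cut}:=\{x\in\mathbb R_+^{\mathcal P}\mid x(\mathcal P_{\delta(U)})\ge1\ \text{ for all } U\subseteq V \text{ with } \emptyset\ne U\cap T\ne T\}.$$
Taking $U=\{t\}$ shows that $x(\mathcal P_t)\ge1$ for all $t\in T$. Let $\mathrm{LP}_{\rm cut}$ be the minimum of $c^Tx$ over $Q_{\rm cut}$.

Let $V_1,\dots,V_k$ be a partition of $V$ in which every class contains a terminal, and suppose that the path $p$ meets $a_p+1$ classes. The associated *Steiner partition inequality* is $\sum_p a_px_p\ge k-1$. We write $\mathrm{LP}_{\rm part}$ for the minimum of $c^Tx$ over all $x\in[0,1]^{\mathcal P}$ that satisfy all these inequalities. The case $k=2$ gives the cut constraints.

### 2.2 Directed Formulations

Fix a root $r\in T$. Replace each edge $pq$ of $L$ by two opposite arcs with capacities $y_{pq},y_{qp}\ge0$. Add a source with an arc of capacity $\mu_p\ge0$ to every $p\in\mathcal P_r$, and put $\mu_p=0$ for $p\notin\mathcal P_r$. The capacity entering $W\subseteq\mathcal P$ is
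$$d(W):=\mu(W)+y(\delta^-(W)).$$
The function $d$ is submodular. The *directed relaxation* $Q^r$ is the set of all $x$ for which there is such a pair $(\mu,y)$ with
$$d(W)\ge1\qquad\forall\,W\in\mathcal W,\tag{1}$$
$$d(\{p\})\le x_p\qquad\forall\,p\in\mathcal P.\tag{2}$$

The set $Q^r\cap[0,1]^{\mathcal P}$ is the projection of the LP relaxation of $(\mathrm{SCP}^r_{arc^+})$ in [1, Section 3.2]. In that formulation, every path $p$ is split into an arc of capacity $x_p$, and (2) are the flow balance constraints. They ensure that these arcs never limit a flow. The arcs into the terminals can be set to 1. The cut constraints then require a unit flow from the source to $\mathcal P_t$ for every $t\ne r$, which is (1) for these terminals. For $W\supseteq\mathcal P_r$, inequality (1) follows from $d(W)\ge\mu(\mathcal P)=d(\mathcal P)\ge1$.

Let $Q^r_=\subseteq Q^r$ be the relaxation obtained by adding the *root equation*
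$$\mu(\mathcal P)=1.\tag{3}$$
Such equations are common for artificial roots, see, e.g., Ljubić et al. [7]. Here the root is a real terminal, and a solution may use many paths through it. The equation is nevertheless valid, because these paths are pairwise adjacent. Indeed, if $\mathcal P'$ is feasible, all its paths that contain a terminal lie in one component of $L[\mathcal P']$. Put $\mu_p=1$ for one $p\in\mathcal P'\cap\mathcal P_r$, and let $y$ be a spanning arborescence of the component rooted at $p$.

Constraints (1) can be separated by minimum cut computations, so both relaxations can be solved in polynomial time. The following standard fact (cf. Lovász [8]) shows that the bounds $x\le1$ do not affect their optimal values.

**Lemma 2.1.** *If $(\mu,y)$ satisfies (1), then so does some nonnegative $(\mu',y')\le(\mu,y)$ with $d'(\{p\})\le1$ for all $p$. Equation (3) is preserved.*

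*Proof.* Choose $(\mu',y')\le(\mu,y)$ minimal subject to (1), and fix $p$ with $d'(\{p\})>0$. The $i$th arc of positive capacity with head $p$ enters some $W_i\in\mathcal W$ with $d'(W_i)=1$. Put $I_j=W_1\cap\dots\cap W_j$. Since $I_{j-1}\cup W_j\in\mathcal W$, submodularity gives
$$d'(I_j)\le d'(I_{j-1})+d'(W_j)-d'(I_{j-1}\cup W_j)\le d'(I_{j-1}).$$
All these arcs enter the last intersection, so $d'(\{p\})\le1$. Finally, $\mu'(\mathcal P)=d'(\mathcal P)\ge1$. $\square$

## 3 Polyhedral Description

In this section we compute $Q^r$ and $Q^r_=$ in the space of the path variables. We first pass to an undirected system and then project it. This follows the approach of Goemans and Myung [4] and Goemans [3] for the STP.

### 3.1 An Undirected Reformulation

Let $F(W)$ be the set of edges of $L$ inside $W$. For $x\in\mathbb R^{\mathcal P}$, $z\in\mathbb R_+^F$, and $\zeta\ge0$, define
$$\sigma(W):=x(W)-z(F(W))-\zeta\,\mathbf 1[\mathcal P_r\subseteq W],$$
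and consider the system
$$\sigma(W)\ge\mathbf 1[W\in\mathcal W]\quad\forall\,W\subseteq\mathcal P,\qquad\qquad\sigma(\mathcal P)=1.\tag{4}$$

**Lemma 3.1.** *Let $(x,z,\zeta)$ satisfy (4), and let $s$ be any terminal. Then there are nonnegative vectors $\mu$, $y$, and $b$ with the following properties.*

1. *$\mu$ is supported on $\mathcal P_s$ and $\mu(\mathcal P)=1$.*
2. *$b$ is supported on $\mathcal P_r$ and $b(\mathcal P)=\zeta$.*
3. *$d(\{p\})+b_p=x_p$ for all $p\in\mathcal P$.*
4. *$d(W)+b(W)\ge1$ for all $W\in\mathcal W$, and $d(W)\ge1$ for all $W\supseteq\mathcal P_r$.*

*Proof.* By (4), we have $x\ge0$. Consider a transportation problem in which $p$ has demand $x_p$. Each edge $pq$ has supply $z_{pq}$ and may ship to $p$ and $q$. One further supplier has supply $\zeta$ and may ship to $\mathcal P_r$. Another has supply 1 and may ship to $\mathcal P_s$.

Total supply equals total demand, since $\sigma(\mathcal P)=1$. The suppliers that can ship only into $W$ have total supply
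$$z(F(W))+\zeta\,\mathbf 1[\mathcal P_r\subseteq W]+\mathbf 1[\mathcal P_s\subseteq W]\le x(W).$$
Thus Hall's condition holds, and there is a feasible shipment. Let $y_{qp}$, $b_p$, and $\mu_p$ be the amounts that $p$ receives from the edge $pq$ and from the two further suppliers, respectively. This gives properties 1 to 3.

Summing property 3 over $W$ yields $x(W)=z(F(W))+d(W)+b(W)$. Hence
$$\sigma(W)=d(W)+b(W)-\zeta\,\mathbf 1[\mathcal P_r\subseteq W],$$
and property 4 follows from (4). $\square$

**Proposition 3.2.** *A vector $x$ lies in $Q^r$ if and only if (4) has a solution $z,\zeta\ge0$. It lies in $Q^r_=$ if and only if there is a solution with $\zeta=0$.*

*Proof.* "$\Leftarrow$": Apply Lemma 3.1 with $s=r$. The pair $(\mu+b,y)$ satisfies (1) and (2). If $\zeta=0$, it also satisfies (3).

"$\Rightarrow$": Every path has a neighbor in $L$, so we can raise $y$ until (2) holds with equality. Put $z_{pq}=y_{pq}+y_{qp}$ and $\zeta=\mu(\mathcal P)-1\ge0$. Then $\sigma(W)=d(W)-\zeta\,\mathbf 1[\mathcal P_r\subseteq W]$. If $\mathcal P_r\subseteq W$, then $d(W)\ge\zeta+1$, with equality for $W=\mathcal P$. Together with (1), this gives (4). Equation (3) means $\zeta=0$. $\square$

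For $\zeta=0$, the root does not occur in (4).

**Corollary 3.3.** *The polyhedron $Q^*:=Q^r_=$ does not depend on $r$. In particular, $Q^*\subseteq\bigcap_{r\in T}Q^r$.*

We write $\mathrm{LP}_r$ and $\mathrm{LP}_*$ for the minima of $c^Tx$ over $Q^r$ and $Q^*$.

### 3.2 Steiner Cover Inequalities

For weights $\lambda_W\ge0$, $W\subseteq\mathcal P$, let $\Lambda(S):=\sum_{W\supseteq S}\lambda_W$. We call $\lambda$ a *fractional cover* if $\Lambda(\{p,q\})\ge1$ for every edge $pq$ of $L$. Its *Steiner cover inequality* is
$$\sum_{p\in\mathcal P}\big(\Lambda(\{p\})-1\big)\,x_p\ \ge\ \sum_{W\in\mathcal W}\lambda_W-1.\tag{5}$$

**Theorem 3.4.** *The polyhedron $Q^*$ is described by all Steiner cover inequalities. The polyhedron $Q^r$ is described by those with $\Lambda(\mathcal P_r)\ge1$.*

*Proof.* By the Farkas lemma, (4) has a solution $z,\zeta\ge0$ if and only if
$$\sum_{W\subseteq\mathcal P}\lambda_W\big(x(W)-\mathbf 1[W\in\mathcal W]\big)\ge\kappa\,\big(x(\mathcal P)-1\big)$$
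for all $\lambda\ge0$ and $\kappa\in\mathbb R$ with $\Lambda(\{p,q\})\ge\kappa$ for all $pq\in F$ and $\Lambda(\mathcal P_r)\ge\kappa$. If $\zeta$ is fixed to 0, the condition on $\Lambda(\mathcal P_r)$ disappears.

Adding the same positive number to $\lambda_{\mathcal P}$ and $\kappa$ changes neither the inequality nor the conditions. We may therefore assume $\kappa>0$ and scale to $\kappa=1$. This gives (5), and Proposition 3.2 completes the proof. $\square$

**Remark 3.5.** Given a Steiner partition, let $W_i$ be the set of paths that meet $V_i$, and give each $W_i$ weight 1. Then (5) is the Steiner partition inequality, and $\Lambda(\mathcal P_v)\ge1$ for *every* node $v$. This recovers [1, Theorem 4.7]. The generalized Steiner partition inequalities exist because a clique $\mathcal P_v$ with $v\ne r$ need only be covered edge by edge. For instance, the inequality of [1, Example 4.10] comes from the path sets $\{1,3,4\}$, $\{1,2,4\}$, and $\{2,3\}$, each with weight 1.

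## 4 Dependence on the Root

By Theorem 3.4, the relaxation $Q^r$ omits the covers that do not cover $\mathcal P_r$ as a whole. We now determine how much is lost in this way.

### 4.1 Changing the Root

**Theorem 4.1.** *For all $r,s\in T$ we have $\frac43\,Q^r\subseteq Q^s$. Consequently, $\mathrm{LP}_s\le\frac43\,\mathrm{LP}_r$.*

*Proof.* Let $x\in Q^r$. Proposition 3.2 and Lemma 3.1 provide $\mu,y,b$ with $\mu$ supported on $\mathcal P_s$. Since $d(W)\ge1$ for all $W\supseteq\mathcal P_r$, the capacities $(\mu,y)$ admit a unit flow from the source to $\mathcal P_r$. Let $\nu_p$ be the amount of this flow that ends at $p$. Then $\nu(\mathcal P_r)=1$, and $\nu(W)\le d(W)$ for all $W\subseteq\mathcal P$.

For distinct $p,q\in\mathcal P_r$, increase $y_{qp}$ by $\nu_qb_p$. The new entering capacities are
$$d'(W)=d(W)+\big(1-\nu(W)\big)\,b(W).$$
In particular, $d'(\{p\})\le d(\{p\})+b_p=x_p$.

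Let $W\in\mathcal W$ and $\alpha=d(W)$. If $\alpha\ge1$, then $d'(W)\ge1$. Otherwise, both $1-\nu(W)$ and $b(W)$ are at least $1-\alpha>0$, so
$$d'(W)\ge\alpha+(1-\alpha)^2\ge\tfrac34.$$
Multiplying all capacities by $4/3$ shows that $\frac43x\in Q^s$. $\square$

**Example 4.2.** The factor $4/3$ is attained. Let $G$ be the star with center 0 and leaves $1,2,3$. Let $T=V$, and let $\mathcal P$ consist of the three paths between two leaves, with unit costs. For root 0, the choice $\mu\equiv\frac12$, $y=0$ gives $\mathrm{LP}_0\le\frac32$. The sets $\mathcal P_1,\mathcal P_2,\mathcal P_3$ with weight 1 form a fractional cover with inequality $x(\mathcal P)\ge2$. It is valid for $Q^1$, so $\mathrm{LP}_1\ge2$.

No example has fewer terminals.

**Proposition 4.3.** *If $|T|\le3$, then $Q^r=Q^*$ for all $r\in T$.*

*Proof.* Let $x\in Q^r$, choose a terminal $s\ne r$, and take $\mu,y,b$ from Lemma 3.1. Then $d(W)\ge1$ whenever $W$ contains $\mathcal P_s$ or $\mathcal P_r$. For $|T|=2$, this already gives $x\in Q^s_=$.

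Let $t$ be the third terminal. Add an auxiliary node $\rho$, and for each $p\in\mathcal P_r$ add an arc $(p,\rho)$ of infinite capacity and an arc $(\rho,p)$ of capacity $b_p$. Let $\mathcal P_t\subseteq W\subseteq\mathcal P$. The capacity entering $W$ is $d(W)+b(W)\ge1$. The capacity entering $W\cup\{\rho\}$ is infinite unless $\mathcal P_r\subseteq W$, in which case it is $d(W)\ge1$. Hence there is a unit flow from the source to $\mathcal P_t$.

Decompose this flow into simple directed paths. Replace every passage $(q,\rho,p)$ by the arc $(q,p)$, raising $y_{qp}$ by the corresponding amount. This increases $d(\{p\})$ by at most $b_p$. Thus $x\in Q^s_==Q^*$. $\square$

### 4.2 The Effect of the Root Equation

**Proposition 4.4.** *For all $r\in T$ we have $2\,Q^r\subseteq Q^*$. Consequently, $\mathrm{LP}_*\le2\,\mathrm{LP}_r$.*

*Proof.* Let $(\mu,y)$ certify $x\in Q^r$, and put $\nu=\mu/\mu(\mathcal P)\le\mu$. Replace $\mu$ by $\nu$, and increase $y_{qp}$ by $\nu_q\mu_p$ for distinct $p,q\in\mathcal P_r$. Then (3) holds, and in terms of the old capacities
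$$d'(W)=y(\delta^-(W))+\nu(W)+\big(1-\nu(W)\big)\mu(W)\ \ge\ y(\delta^-(W))+\min\{1,\mu(W)\}.$$
Thus (1) still holds. Moreover, $d'(\{p\})\le d(\{p\})+\nu_p\le2x_p$. $\square$

**Example 4.5.** The factor 2 is best possible, even if $Q^r$ is replaced by $\bigcap_{r\in T}Q^r$. Let $V=T=\{1,\dots,n\}$ with $n\ge3$. For each $i$, let $p_i$ be a path of cost 1 through all nodes except $i$, and let $G$ be the union of these paths.

Any two terminals lie on $n-2$ common paths. Hence $x\equiv\frac1{n-2}$ belongs to every $Q^r$: take $\mu=x$ on $\mathcal P_r$ and $y=0$. Its cost $\frac n{n-2}$ tends to 1.

Any two paths also have $n-2$ common terminals. Therefore the sets $\mathcal P_t$, each with weight $\frac1{n-2}$, form a fractional cover. Its inequality is a positive multiple of $x(\mathcal P)\ge2$. Since any two paths form a solution, $\mathrm{LP}_*=2$ is the integer optimum.

## 5 Relation to the Cut Formulation

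The results so far give $\mathrm{LP}_{\rm cut}\le\mathrm{LP}_{\rm part}\le\mathrm{LP}_r\le\mathrm{LP}_*$. We show that the middle step alone can approach a factor of 2, and that the whole chain stays within a factor of 4.

### 5.1 A Lower Bound

**Proposition 5.1.** *For every $n\ge2$ there is an instance with unit costs in which $\mathrm{LP}_r\ge\frac{2n}{n+1}\,\mathrm{LP}_{\rm part}$ for every root $r$.*

*Proof.* Take terminals $0,1,\dots,n$ and a nonterminal $m_{ij}=m_{ji}$ for each pair of distinct $i,j\in\{1,\dots,n\}$. For $1\le i\le n$, the path $p_i$ visits $0$, all nodes $m_{ij}$ with $j\ne i$, and $i$. The path $p_{ij}=p_{ji}$ visits $i,m_{ij},j$. Let $G$ be the union of these $n(n+1)/2$ paths.

Every path contains exactly two terminals, and any two intersecting paths share a terminal. So the sets $\mathcal P_t$, $t\in T$, with weight 1 form a fractional cover. Its inequality $x(\mathcal P)\ge n$ is valid for every $Q^r$.

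It remains to show that $x\equiv\frac1n$, which costs $\frac{n+1}2$, satisfies all Steiner partition inequalities. Call 0 the *tail* of $p_i$, and $m_{ij}$ the tail of $p_{ij}$. A path *enters* a class of the partition if it meets the class and has its tail elsewhere. Thus $p$ enters exactly $a_p$ classes.

Consider a class that does not contain 0, and let $i$ be a terminal in it. The class is entered by $p_i$. For each $j\in\{1,\dots,n\}\setminus\{i\}$, it is entered by $p_j$ if it contains $m_{ij}$, and by $p_{ij}$ otherwise. These are $n$ distinct paths. Summing over the $k-1$ such classes gives $\sum_pa_px_p\ge k-1$. $\square$

### 5.2 Connecting Hubs

Flow cannot be passed on at a terminal, but it can be passed on at a path. We therefore buy some paths completely and call them *hubs*. We connect the hubs to each other and supply the terminals from them.

Let $K$ be a graph in which some nodes are designated as hubs. We call $K$ *$N$-linked* if no set of fewer than $N$ non-hubs separates two hubs. We use the following reduction step.

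**Lemma 5.2** (Hind and Oellermann [5], see also [2, Theorem 1.3]). *If $K$ is $N$-linked and $e$ is an edge between two non-hubs, then $K-e$ or $K/e$ is $N$-linked.*

The cited result is stated for element-connectivity. The two notions agree after every edge between hubs has been replaced by $N$ disjoint paths of length two.

The next lemma connects the hubs with two units of capacity entering each non-hub. One of the two units may be prescribed.

**Lemma 5.3.** *Let $K$ be $N$-linked, let $h_0$ be a hub, and assign a hub $h(C)$ to every non-hub $C$. Introduce*

- *an arc $(v,h)$ of capacity $N$ for every hub $h$ and every neighbor $v$ of $h$, and*
- *an arc $(h(C),C)$ of capacity 1 for every non-hub $C$.*

*Then one can add arcs $(v,C)$ of capacity $\eta_{vC}\ge0$, where $C$ is a non-hub and $v$ a neighbor of $C$, such that $\sum_v\eta_{vC}\le1$ for all $C$, and every node set that contains a hub but not $h_0$ is entered by capacity at least $N$.*

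*Proof.* Let $\mathcal S$ be the family of these node sets; we may assume that it is nonempty. For $\eta\ge0$ with $\sum_v\eta_{vC}\le1$ for all $C$, let $g_\eta(S)$ be the total capacity entering $S$. It is affine in $\eta$ and submodular in $S$. By the minimax theorem,
$$\max_\eta\,\min_{S\in\mathcal S}\,g_\eta(S)=\min_\omega\,\max_\eta\,\sum_{S\in\mathcal S}\omega_S\,g_\eta(S),\tag{6}$$
where $\omega$ ranges over the probability distributions on $\mathcal S$.

Among the minimizers $\omega$, choose one that maximizes $\sum_S\omega_S|S|^2$. Suppose that two sets in its support share a hub and are incomparable. Their intersection and union lie in $\mathcal S$. Shifting a small equal weight from both sets to the intersection and the union increases $\sum_S\omega_S|S|^2$, and it does not increase the sum in (6) for any $\eta$. This is a contradiction. Hence the sets in the support that contain a given hub form a chain.

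For a non-hub $C$, consider the sets in the support that contain $h(C)$ and miss some neighbor of $C$. If there are any, choose a neighbor $v$ outside the largest one, and put $\eta_{vC}=1$. Then $v$ lies outside all of them. All other entries of $\eta$ are 0.

Let $S$ be in the support. If a hub in $S$ has a neighbor outside $S$, then $g_\eta(S)\ge N$. Otherwise, the nodes of $S$ with a neighbor outside $S$ are non-hubs, and they separate a hub in $S$ from $h_0$. There are thus at least $N$ of them. Each such node $C$ contributes at least 1 to $g_\eta(S)$: through the arc $(h(C),C)$ if $h(C)\notin S$, and through $\eta$ otherwise. So $g_\eta(S)\ge N$ on the support of $\omega$, and the value of (6) is at least $N$. $\square$

For a nonempty set $H\subseteq\mathcal P$ and $p\notin H$, let $\pi_p$ be the minimum of $c_{q_1}+\dots+c_{q_\ell}$ over all routes $(q_0,\dots,q_\ell)$ with $q_0\in H$ and $q_\ell=p$. If $p$ has a neighbor in $H$, then $\pi_p=c_p$.

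**Proposition 5.4.** *Let $x\in Q_{\rm cut}$ be rational. Let $H$ be a nonempty set of paths, each containing a terminal. Let $A\subseteq\mathcal P\setminus H$ contain all neighbors of $H$ outside $H$. Let $u\in\mathbb R^A$ satisfy $u_p\ge x_p$ for $p\in A$, and $u(A\cap\mathcal P_t)\ge1$ for every terminal $t$ with $\mathcal P_t\cap H=\emptyset$. Then*
$$\mathrm{LP}_*\ \le\ 2\,c^Tx+c(H)+\sum_{p\in A}(\pi_pu_p-c_px_p).$$

*Proof.* The paths in $H$ are the hubs. For each $p\in A$, fix a route $R_p$ attaining $\pi_p$, directed towards $p$.

*Step 1: Making copies.* Choose a positive integer $N$ such that $Nx$ is integral. Obtain $K_0$ from $L$ by replacing each $p\notin H$ by $Nx_p$ copies of cost $c_p$. Two nodes of $K_0$ are adjacent if their originals are.

We claim that $K_0$ is $N$-linked. Remove fewer than $N$ copies, and let $Z$ be the set of paths outside $H$ with no copy left. Then $x(Z)<1$. Consider a component of $L-Z$ that contains a hub, and let $U\subseteq V$ be the set of nodes on its paths. Then $U$ contains a terminal, and $\mathcal P_{\delta(U)}\subseteq Z$. Since $x\in Q_{\rm cut}$, it follows that $T\subseteq U$. Hence every hub belongs to this component, which proves the claim.

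*Step 2: Contracting.* We delete and contract edges between non-hubs, regarding each non-hub as a set of copies. Call it *anchored* if it contains a copy of a path in $A$. Every non-hub adjacent to a hub is anchored. As long as some unanchored non-hub has an incident edge, delete or contract this edge according to Lemma 5.2. Then discard the unanchored non-hubs, which are now isolated.

The resulting graph $K$ is $N$-linked. Its non-hubs are disjoint connected node sets of $K_0$. Two anchored nodes are never merged, so each non-hub $C$ contains exactly one copy of a path in $A$; call this path $a(C)$. Every $p\in A$ occurs as $a(C)$ exactly $Nx_p$ times. Let $h(C)$ be the first node of $R_{a(C)}$. Choose $h_0\in H$, and take $\eta$ from Lemma 5.3.

*Step 3: Defining capacities.* Let the root be a terminal on $h_0$. Put $\mu_{h_0}=1$ and $\mu_p=0$ otherwise. Let $y$ be the sum of the following contributions, where arcs between copies are mapped to the arcs between their originals, with multiplicity.

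(a) Put 1 on every arc of $L$ whose head is a hub.

(b) For each non-hub $C$, put $1/N$ on $R_{a(C)}$ and on a spanning arborescence of $C$ rooted at its copy of $a(C)$.

(c) For each $\eta_{vC}>0$, choose an edge $q'q$ of $K_0$ between $v$ and $C$, with $q\in C$. Put $\eta_{vC}/N$ on $(q',q)$ and on a spanning arborescence of $C$ rooted at $q$.

(d) For each $p\in A$, put $u_p-x_p$ on $R_p$.

By (b) and (d), the total amount placed on the route $R_p$ is $u_p$.

*Step 4: Feasibility.* Let $W\supseteq\mathcal P_t$ for a terminal $t$. If $h_0\in W$, then $d(W)\ge1$. If $W$ contains no hub, then $R_p$ enters $W$ for each $p\in A\cap\mathcal P_t$, so $d(W)\ge u(A\cap\mathcal P_t)\ge1$.

In the remaining case, let $S$ consist of the hubs in $W$ and of the non-hubs of $K$ that contain a copy of a path in $W$. The arcs of Lemma 5.3 entering $S$ have total capacity at least $N$. If one of them has a hub as its head, (a) gives $d(W)\ge1$. Otherwise, each of them has its own contribution in (b) or (c), of value $1/N$ times its capacity. This contribution contains a directed walk from the tail of the arc to every copy in its head. One of these walks starts outside $W$ and ends in $W$. Summing over the arcs gives $d(W)\ge1$.

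*Step 5: Cost.* Charge each arc the cost of its head, and consider first the arcs whose head is not a hub. The routes cost at most $\sum_{p\in A}\pi_pu_p$. The rest of (b), together with (c), costs at most
$$\frac1N\sum_C\big(2c(C)-c_{a(C)}\big)\ \le\ 2\,c^Tx-\sum_{p\in A}c_px_p.$$
By Lemma 2.1, we can decrease the capacities until each hub is entered by capacity at most 1. The hubs then cost at most $c(H)$. $\square$

### 5.3 An Upper Bound

It remains to choose the hubs. For unit costs, we use the clustering by disjoint neighborhoods known from facility location, see Shmoys, Tardos, and Aardal [9]. For general costs, we choose hubs greedily and average over the stopping point.

**Theorem 5.5.** *For all nonnegative costs, $\mathrm{LP}_*\le4\,\mathrm{LP}_{\rm cut}$. Equivalently, $4\,Q_{\rm cut}\subseteq Q^*$. For unit costs, $\mathrm{LP}_*\le3\,\mathrm{LP}_{\rm cut}$.*

*Proof.* The first two statements are equivalent because both polyhedra are closed under increasing coordinates. Let $x$ be an optimal vertex of $Q_{\rm cut}$.

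*General costs.* Initially, all paths are unmarked. For $t\in T$, let $m(t)$ be the minimum of 1 and the total $x$-value of the unmarked paths in $\mathcal P_t$. While some $m(t)$ is positive, perform the following step, for $i=1,2,\dots$.

- Choose a terminal $t_i$ that maximizes $m(t)$, and put $m_i=m(t_i)$.
- Let $h_i$ be a cheapest path in $\mathcal P_{t_i}$.
- Mark $h_i$ and its neighbors in $L$. Let $\beta_i$ be the sum of $c_px_p$ over the newly marked paths.

After step $i$, all paths in $\mathcal P_{t_i}$ are marked, and none of them is cheaper than $h_i$. Hence the process ends, and
$$1=m_1\ge m_2\ge\cdots,\qquad c_{h_i}\le\frac{\beta_i}{m_i},\qquad\sum_i\beta_i\le c^Tx.$$

Fix $\theta\in(0,1)$, and stop after the steps with $m_i>\theta$. Let $H$ be the set of paths $h_i$ chosen so far, and let $A$ be the set of the other marked paths. For every terminal $t$, the unmarked paths in $\mathcal P_t$ have total value at most $\theta$. If $\mathcal P_t\cap H=\emptyset$, this implies $x(A\cap\mathcal P_t)\ge1-\theta$. Proposition 5.4 therefore applies with $u_p=x_p/(1-\theta)$. Since $\pi_p=c_p$ on $A$, it gives
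$$\mathrm{LP}_*\ \le\ 2\,c^Tx+\sum_{i:\,m_i>\theta}\Big(\frac1{m_i}+\frac\theta{1-\theta}\Big)\beta_i.$$
Average this bound with the density $2(1-\theta)$ on $(0,1)$. The coefficient of $\beta_i$ becomes
$$\int_0^{m_i}\Big(\frac{2(1-\theta)}{m_i}+2\theta\Big)\,d\theta=2-m_i+m_i^2\le2.$$
Thus $\mathrm{LP}_*\le4\,c^Tx$.

*Unit costs.* Choose a maximal set of terminals whose sets $\mathcal P_t$ are pairwise disjoint. Let $B$ be the union of these sets, and let $H$ contain one path from each. Then $|H|\le x(B)$. Let $A$ be the set of paths at distance 1 or 2 from $H$ in $L$, and put $u=x$ on $A$.

Every path in $B$ has distance at most 1 from $H$. By maximality, every $\mathcal P_t$ meets $B$, so $\mathcal P_t\subseteq A\cup H$. Hence Proposition 5.4 applies. We have $\pi_p=1$ on $A\cap B$ and $\pi_p\le2$ on $A\setminus B$, and therefore
$$\mathrm{LP}_*\le2\,x(\mathcal P)+x(B)+x(\mathcal P\setminus B)=3\,x(\mathcal P).\qquad\square$$

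**Corollary 5.6.** *On every instance with positive optimum, and for every root, the integrality gap of the directed formulation is at least one quarter of that of the cut formulation. This holds with or without the root equation.*

**Remark 5.7.** By Proposition 5.1 and Theorem 5.5, the suprema of $\mathrm{LP}_r/\mathrm{LP}_{\rm cut}$ and of $\mathrm{LP}_*/\mathrm{LP}_{\rm cut}$ lie in $[2,4]$, and in $[2,3]$ for unit costs. Their exact values remain open. We know of no instance with a ratio above 2.
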